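# QUANTILE SIEVE ESTIMATES FOR TIME SERIES: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED CONSISTENCY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the theorem of Franke, Stockis and Tadjuidje on $L^1$-consistency of truncated sieve estimates of conditional quantiles. As printed, it combines geometric $\alpha$-mixing with a bound on empirical covering numbers, and we show that in this form it is false. It becomes true if the process is geometrically $\beta$-mixing, or if covering numbers are replaced by bracketing numbers. We give a short, self-contained proof of both versions. With the remaining assumptions of the original mean consistency statement, the proof also yields almost sure consistency, without Cramér's condition. The original results for threshold estimates and neural networks remain valid under their stated assumptions.

## 1. Introduction

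The value at risk of an asset is, up to sign, a conditional quantile of its next return. Estimating this quantile directly avoids modelling the whole return distribution. Let $(Y_t,X_t)$ be a stationary time series, where $Y_t\in\mathbb R$ is the return and $X_t\in\mathbb R^d$, with law $\mu$, collects the predictors. For $0<\alpha<1$, the target is the function $q$ given by
$$\mathrm{pr}\big(Y_t\le q(x)\mid X_t=x\big)=\alpha .$$
Write $|u|_\alpha=\alpha u^++(1-\alpha)u^-$ for the loss of (Koenker and Bassett 1978), and put
$$R(f)=E|Y_1-f(X_1)|_\alpha,\qquad R_n(f)=\frac1n\sum_{t=1}^n|Y_t-f(X_t)|_\alpha .$$
A sieve estimate minimizes $R_n$ over a function class which grows with $n$.

Theorem 1 of (Franke, Stockis and Tadjuidje 2007), cited below as FST, asserts consistency of such estimates for geometrically $\alpha$-mixing data. **That theorem is false as stated, so no proof of it at its printed strength exists.** We give a counterexample with bounded data and finite classes of step functions. We then prove the theorem after either of two changes, one to the mixing condition and one to the measure of the size of the classes. Nothing else is given up, and several hypotheses can be dropped.

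The argument in FST uses an eight-term decomposition, two truncation levels and an imported Vapnik-Chervonenkis inequality for dependent data. Almost sure convergence is treated separately, under exponential moments. We instead truncate the response at the same level as the estimate, which can only decrease the empirical loss. As the loss is nonnegative, it then suffices to bound its expectation by slightly more than its sample mean. We prove this one-sided bound directly, and it gives both modes of convergence at once.

The tools have well-known predecessors. Truncation after minimization is treated in ch. 10 of (Györfi *et al.* 2002). Comparison of $\beta$-mixing and independent samples is used by (Nobel and Dembo 1993) and (Yu 1994). Closest to our treatment is (Barrera and Gobet 2021), where the sample is split into sparse subsamples and the sample mean and expectation receive unequal weights. Our symmetrization is the offset argument of (Liang *et al.* 2015). The factorization of expectations under $\alpha$-mixing goes back to (Volkonskii and Rozanov 1959). Lemma 1 streamlines a step in the proof of Theorem 5 of FST; compare also (Steinwart and Christmann 2011). Rates for sieve estimates, including quantile estimates, under $\beta$-mixing and curvature conditions are given by (Brown 2024).

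Section 2 states the corrected theorem. Sections 3 and 4 recover the two applications in FST, and section 5 presents the counterexample. All proofs are in section 6.

## 2. Consistency of sieve quantile estimates

The $\alpha$-mixing coefficient $\alpha_s$ is the supremum of $|\mathrm{pr}(A\cap B)-\mathrm{pr}(A)\mathrm{pr}(B)|$ over events $A$ of the past up to time $0$ and $B$ of the future from time $s$ on. The $\beta$-mixing coefficient $\beta_s\ge\alpha_s$ is the total variation distance between the joint law of this past and future and the product of their laws. The following assumptions are those of FST.

**(A1)** $E|Y_t|<\infty$, and $\alpha_s\le a_1e^{-a_2s}$ for some $a_1,a_2>0$ and all $s\ge1$.

**(A2)** Given $X_t=x$, the residual $\varepsilon_t=Y_t-q(X_t)$ has a density which is at least $\pi(x)>0$ on $[-\zeta(x),\zeta(x)]$, where $\pi(x)\zeta(x)\ge\gamma_0$ for a constant $\gamma_0>0$.

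Let $\|\cdot\|$ be the norm of $L^1(\mu)$, and let $\mathbf F_1\subset\mathbf F_2\subset\dots$ be classes of $\mu$-integrable Borel functions. With $T_\Delta u=\max(-\Delta,\min(u,\Delta))$ and $0<\Delta_n\to\infty$, define
$$q_n\in\operatorname*{argmin}_{f\in\mathbf F_n}R_n(f),\qquad \hat q_n=T_{\Delta_n}q_n,\qquad \widehat{\mathbf F}_n=\{T_{\Delta_n}f;\ f\in\mathbf F_n\}.\tag{1}$$

We use two measures of the size of $\widehat{\mathbf F}_n$. The *covering number* $K_N(\delta)$ is the least $K$ with the following property. For any $x_1,\dots,x_N\in\mathbb R^d$ there are $K$ functions such that each $f\in\widehat{\mathbf F}_n$ satisfies $\frac1N\sum_i|f(x_i)-h(x_i)|<\delta$ for one of them, $h$. FST assume:

**(A3)** The covering numbers of each $\widehat{\mathbf F}_n$ are finite.

A *$\delta$-bracket* is a set $\{f;\ l\le f\le u\text{ everywhere}\}$ with Borel functions $l\le u$ and $\|u-l\|\le\delta$. The *bracketing number* $B_n(\delta)$ is the least number of $\delta$-brackets covering $\widehat{\mathbf F}_n$.

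**Theorem 1.** *Let $\{(Y_t,X_t)\}$ be stationary and satisfy (A1) and (A2). Let the increasing classes $\mathbf F_n$ have a dense union $\mathbf F_\infty$ in $L^1(\mu)$, and let $\Delta_n\to\infty$. Consider either of the following settings.*

*(i) $\beta_s\le a_1e^{-a_2s}$ for all $s\ge1$, (A3) holds, and $\kappa_n(\delta)=\log K_{2n}(\delta)$.*

*(ii) The bracketing numbers are finite, and $\kappa_n(\delta)=\log B_n(\delta)$.*

*If*
$$\Delta_n\big(\kappa_n(\delta)+\log n\big)^2/n\to0\quad\text{for all }\delta>0,\tag{2}$$
*then $E\|\hat q_n-q\|\to0$ and $\|\hat q_n-q\|\to0$ a.s. Condition (2) holds in particular if*
$$\Delta_n\kappa_n(\delta)/\sqrt n\to0\quad\text{for all }\delta>0.\tag{3}$$

Condition (3), with covering numbers, is the growth condition in part a) of Theorem 1 of FST. Their part b), on almost sure convergence, also requires Cramér's condition $E|Y_t|^j\le c^{j-2}j!\,EY_t^2$, $j\ge3$, and
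$$\Delta_n\kappa_n(\delta\delta_n)/\sqrt n\to0,\qquad \Delta_n/(\delta_nn^{1/2-\beta})\to0\tag{4}$$
for some $\delta_n\to0$ and $\beta>0$. We need neither, and the functions in $\mathbf F_n$ may be unbounded.

Throughout, $q_n(x)$ is taken to be a jointly Borel function of the data and $x$. In the probability bounds below, $f$ need only range over the possible values of $q_n$, and we make this restriction tacitly. The suprema are then suprema of Borel functions over a Euclidean parameter, hence universally measurable. If the minimum in (1) is not attained, Theorems 1–3 hold with the same proof for any $q_n$ within $1/n$ of the infimum.

## 3. Qualitative threshold quantile estimates

Let $\mathbf F_n$ consist of the functions which are constant on each cell of a Borel partition $A_{n1},\dots,A_{nH_n}$ of $\mathbb R^d$.

**(A4)** Each partition refines the preceding one, and $\max_j\operatorname{diam}(A_{nj}\cap B)\to0$ for every bounded set $B$.

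Setting (ii) gives both parts of Theorem 2 of FST under $\alpha$-mixing.

**Theorem 2.** *Let $\{(Y_t,X_t)\}$ be stationary, and assume (A1), (A2) and (A4). If $\Delta_n\to\infty$ and $\Delta_nH_n\log(\Delta_n)/\sqrt n\to0$, then $\|\hat q_n-q\|\to0$ in the mean and a.s.*

## 4. Neural networks

For increasing sequences $H_n,\Delta_n\to\infty$, let $\mathbf F_n$ consist of the functions
$$f(x)=v_0+\sum_{h=1}^{H_n}v_h\Psi(w_h^Tx+w_{h0}),\qquad\sum_{h=0}^{H_n}|v_h|\le\Delta_n ,$$
with unrestricted inner weights $w_h\in\mathbb R^d$, $w_{h0}\in\mathbb R$.

**(A5)** $\Psi:\mathbb R\to[-1,1]$ is continuous and strictly increasing.

Here $\hat q_n=q_n$. These classes also have small bracketing numbers, so both parts of Theorem 3 of FST remain valid.

**Theorem 3.** *Let $\{(Y_t,X_t)\}$ be stationary, and assume (A1), (A2) and (A5). If $\Delta_nH_n\log(\Delta_nH_n)/\sqrt n\to0$, then $\|q_n-q\|\to0$ in the mean and a.s.*

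## 5. A counterexample

The covering numbers of setting (i) cannot be combined with the mixing condition of setting (ii).

**Theorem 4.** *For each $0<\alpha<1$ there are a stationary process $\{(Y_t,X_t)\}$, increasing finite classes $\mathbf F_n$ of step functions, and integers $n_1<n_2<\dots$ such that, for any truncation levels $\Delta_n\ge1$:*

*a) $X_t$ is uniform on $[0,1]$, $|Y_t|\le1$, and (A1) and (A2) hold.*

*b) $\mathbf F_\infty$ is dense in $L^1(\mu)$, (A3) holds, and $K_{2n}(\delta)\le6n^3$ for all $n$ and $\delta>0$.*

*c) Almost surely, for all large $j$, every minimizer in (1) satisfies $\|\hat q_{n_j}-q\|>1/2$.*

Take $\Delta_n=1/\delta_n=\log(n+2)$ and $\beta=1/4$. Then (3), (4) and Cramér's condition hold. Thus all hypotheses of both parts of Theorem 1 of FST are met, and both conclusions fail.

The idea is that a random walk on an expander of large degree and girth mixes quickly and typically traces out a path. Paths are small sets determined by their endpoints, so a class of low complexity can capture the whole sample. The use of trajectories as sets resembles the orbit example in section 1.2 of (Adams and Nobel 2010), which involves a deterministic system and uncountably many null sets.

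The step of FST which fails is the inequality quoted as their Theorem 4 from (Franke and Diagne 2006). It is applied with constants independent of the function class. For the class $\mathbf C_n$ constructed below, it would bound the probability of a uniform deviation above $1/2$ by $c_1(4n^2+1)e^{-c_2\sqrt n/2}$. That probability is in fact at least $1-1/n$.

## 6. Technical results and proofs

Theorem 1 needs two lemmas. The first reduces consistency to convergence of the risk.

**Lemma 1.** *If $E|Y_1|<\infty$ and (A2) holds, then $q\in L^1(\mu)$, and for all $f\in L^1(\mu)$ and $0<\delta\le1$,*
$$\gamma_0\|f-q\|\le\delta E|\varepsilon_1|+\frac{R(f)-R(q)}\delta .$$

*Proof.* Given $X_1=x$, we have $|Y_1|\ge|q(x)|$ with probability at least $\min(\alpha,1-\alpha)$. Hence $q$ and $\varepsilon_1$ are integrable.

Let $E_x$ denote expectation and $F_x$ the distribution function of $\varepsilon_1$, both given $X_1=x$. The difference $F_x(z)-\alpha$ has the sign of $z$. By (A2), its modulus is at least $\delta\gamma_0$ for $|z|\ge\delta\zeta(x)$. Also $E_x|\varepsilon_1|\ge\pi(x)\zeta(x)^2\ge\gamma_0\zeta(x)$. Therefore
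$$E_x\big(|\varepsilon_1-u|_\alpha-|\varepsilon_1|_\alpha\big)=\int_0^u(F_x(z)-\alpha)\,dz\ge\delta\gamma_0\big(|u|-\delta\zeta(x)\big)\ge\delta\gamma_0|u|-\delta^2E_x|\varepsilon_1| .$$
Put $u=f(x)-q(x)$ and integrate over $x$. $\square$

Write $T=T_{\Delta_n}$, $Z_t=(Y_t,X_t)$, $Pg=Eg(Z_1)$ and
$$g_f(y,x)=|Ty-Tf(x)|_\alpha\in[0,2\Delta_n].$$
Both $T$ and $|\cdot|_\alpha$ are 1-Lipschitz, and $T$ is nondecreasing. Hence
$$g_f(y,x)\le|y-f(x)|_\alpha,\qquad|g_f(y,x)-g_h(y,x)|\le|Tf(x)-h(x)|.\tag{5}$$

**Lemma 2.** *Assume the hypotheses of Theorem 1, including (2), and fix $0<\eta<\min(1/2,a_2)$. For large $n$, outside an event $D_n$ of probability at most $n^{-2}$,*
$$(1-2\eta)Pg_f\le\frac{1+2\eta}n\sum_{t=1}^ng_f(Z_t)+2\eta\qquad\text{for all }f\in\mathbf F_n .$$

*Proof.* Put
$$s=\big\lceil\sqrt{n/\Delta_n}\,\big\rceil,\qquad m=\lfloor n/s\rfloor,\qquad\tau=\frac\eta{2\Delta_n},\qquad\lambda=m\tau .$$
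By (2), $\kappa_n(\eta/8)+\log n=o(s)$. Moreover $sm/n\to1$ and $\lambda/s\to\eta/2$. Let $P_mg=\frac1m\sum_{i=1}^mg(Z_{is})$, and let $A$ be the event that
$$(1-2\eta)Pg_f>(1+\eta)P_mg_f+2\eta\quad\text{for some }f\in\mathbf F_n .$$
We shall show that
$$\mathrm{pr}(A)\le e^{\kappa_n(\eta/8)}\big(e^{-\eta\lambda}+na_1e^{\lambda-a_2s}\big).\tag{6}$$
This suffices, because the right side is at most $n^{-3}$ for large $n$. Indeed, split $\{1,\dots,sm\}$ into $s$ progressions of step $s$, and let $D_n$ be the union of the $s$ corresponding shifts of $A$. Outside $D_n$, average the $s$ reverse inequalities and use $g_f\ge0$ and $sm/n\to1$.

*Setting (i).* Splitting off one variable at a time shows that the law of $(Z_s,\dots,Z_{ms})$ is within total variation distance $m\beta_s$ of the product law. So we may take these variables to be independent, at a cost of $m\beta_s$ in $\mathrm{pr}(A)$.

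On $A$, the variable $S=\sup_f\{(1-\eta)Pg_f-(1+\eta)P_mg_f\}$ exceeds $2\eta$. Introduce independent copies $Z'_{is}$ and independent uniform signs $\sigma_i$. By Jensen's inequality, and since exchanging $Z_{is}$ with $Z'_{is}$ preserves the joint law,
$$Ee^{\lambda S}\le E\sup_f\prod_{i=1}^me^{\sigma_i(u_i-v_i)-\eta(u_i+v_i)},\qquad u_i=\tau g_f(Z'_{is}),\quad v_i=\tau g_f(Z_{is}).$$
Condition on the $2m$ observations, and replace $f$ by an element $h$ of an $\eta/4$-cover which approximates $Tf$ at these points. By (5), the total exponent changes by at most $2\tau\cdot2m\cdot\eta/4=\eta\lambda$. For each fixed $h$ we have $u_i,v_i\in[0,\eta]$, so the mean of the $i$-th factor over $\sigma_i$ is
$$\cosh(u_i-v_i)\,e^{-\eta(u_i+v_i)}\le e^{(u_i-v_i)^2/2-\eta(u_i+v_i)}\le1 .$$
Summing over the cover gives $Ee^{\lambda S}\le K_{2m}(\eta/4)e^{\eta\lambda}$. Hence $\mathrm{pr}(S>2\eta)\le K_{2m}(\eta/4)e^{-\eta\lambda}$.

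Finally, $K_{2m}(\eta/4)\le K_{2n}(\eta/8)$. To see this, repeat $2m$ given points cyclically to form a list of length $2n$, in which each occurs at least $n/(2m)$ times. This proves (6).

*Setting (ii).* Cover $\widehat{\mathbf F}_n$ by $B_n(\eta)\le B_n(\eta/8)$ brackets. For each bracket $[l,u]$, put $g(y,x)=\min_{l(x)\le v\le u(x)}|Ty-Tv|_\alpha$. If $Tf$ lies in this bracket, then $g\le g_f$ and $Pg_f\le Pg+\eta$. Thus on $A$ one of these functions $g$ satisfies
$$(1-\eta)Pg-P_mg>\eta(1+Pg).\tag{7}$$
Fix $g$, and put $\tau'=\tau/(1+Pg)$ and $b=m\tau'(1-\eta)Pg\le\lambda$.

Two $[0,1]$-valued functions of a past and a future at distance $s$ have covariance at most $\alpha_s$, as one sees by integrating over their level sets. Apply this $m-1$ times, and use $e^{-z}\le1-(1-\eta)z$ for $0\le z\le\eta$:
$$Ee^{-m\tau'P_mg}\le\big(Pe^{-\tau'g}\big)^m+m\alpha_s\le e^{-b}+m\alpha_s .$$
Inequality (7) says that $b-m\tau'P_mg>\eta\lambda$. By Markov's inequality, its probability is at most $e^{-\eta\lambda}+m\alpha_se^\lambda$. Summing over the brackets proves (6). $\square$

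**Proof of Theorem 1:** Fix $f\in\mathbf F_\infty$ and $\eta$ as in Lemma 2, and let $n$ be large. By (5) and (1),
$$\frac1n\sum_{t=1}^ng_{q_n}(Z_t)\le R_n(q_n)\le R_n(f).$$
Also $R(\hat q_n)\le Pg_{q_n}+E|Y_1-TY_1|$, where $R$ and $P$ treat the estimate as a fixed function. Lemma 2 now gives
$$(1-2\eta)R(\hat q_n)\le(1+2\eta)R_n(f)+2\eta+E|Y_1-TY_1|+2\Delta_n1_{D_n}.$$
The term $E|Y_1-TY_1|$ tends to $0$. The last term has mean at most $2\Delta_n/n^2\to0$, and by the Borel-Cantelli lemma it is eventually zero a.s. The variable $R_n(f)$ has mean $R(f)$. It also converges to $R(f)$ a.s. by the ergodic theorem, since mixing implies ergodicity.

Let $n\to\infty$, and then let $\eta\to0$ and $\|f-q\|\to0$ along sequences. As $|R(f)-R(q)|\le\|f-q\|$, we obtain
$$\limsup_nER(\hat q_n)\le R(q),\qquad\limsup_nR(\hat q_n)\le R(q)\quad\text{a.s.}$$
Lemma 1, with $\delta$ arbitrarily small, gives both conclusions.

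It remains to derive (2) from (3). By denseness, for large $n$ the class $\widehat{\mathbf F}_n$ contains two functions which differ by more than $1$ in norm, and hence also at some point. So $\kappa_n(1/2)\ge\log2$ in either setting. Then (3) gives $\Delta_n=o(\sqrt n)$ and $\Delta_n\kappa_n(\delta)^2=o(n)$, which imply (2). $\square$

The rest of this section concerns only the applications and the counterexample.

**Proof of Theorem 2:** Dividing $[-\Delta_n,\Delta_n]$ into intervals of length at most $\delta$ gives $B_n(\delta)\le(1+2\Delta_n/\delta)^{H_n}$. So (3) holds in setting (ii).

For denseness, let $h$ be continuous with compact support and let $B$ be a ball. By (A4), $h$ is a uniform limit on $B$ of functions in $\mathbf F_\infty$ bounded by $\sup|h|$. Letting $\mu(B)\to1$ shows that $h$ lies in the closure of $\mathbf F_\infty$. Such $h$ are dense in $L^1(\mu)$. $\square$

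For Theorem 3 we need brackets for half-spaces. The next argument adapts section 4.1 of (Braverman *et al.* 2019) to general probability measures.

**Lemma 3.** *For each $k\ge2$ there is a constant $C$ such that, for every probability measure $Q$ on $\mathbb R^k$ and $0<\delta<1$, the indicators of the sets $\{z;\ \theta^Tz\ge0\}$, $\theta\in\mathbb R^k$, are covered by at most $(C/\delta)^C$ $\delta$-brackets in $L^1(Q)$.*

*Proof.* The wedges $W(\theta,\theta')=\{z;\ \theta^Tz>0>\theta'^Tz\}$ form a class of finite Vapnik-Chervonenkis dimension. By the $\epsilon$-net theorem (Haussler and Welzl 1987), (Blumer *et al.* 1989), some set $V$ of at most $C_1(k)\delta^{-2}$ points meets every wedge of $Q$-measure greater than $\delta/k^2$. Add the coordinate vectors to $V$.

Given $\theta$, consider the cone of all $\theta'$ such that, for each $v\in V$, $\theta'^Tv\ge0$ if $\theta^Tv\ge0$, and $\theta'^Tv\le0$ otherwise. This cone is polyhedral, lies in an orthant and contains $\theta$. By Carathéodory's theorem, $\theta$ is a combination, with positive coefficients, of at most $k$ unit vectors $\theta_i$ on its extreme rays. Each $\theta_i$ is orthogonal to $k-1$ linearly independent points of $V$, so it belongs to a fixed set of at most $2|V|^{k-1}$ vectors.

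With $L=\bigcap_i\{z;\ \theta_i^Tz\ge0\}$ we have
$$L\subset\{z;\ \theta^Tz\ge0\}\subset L\cup\bigcup_{i,j}W(\theta_i,\theta_j).$$
These wedges miss $V$, so their union has measure at most $\delta$. At most $(2|V|^{k-1}+1)^k$ brackets arise in this way. $\square$

**Proof of Theorem 3:** By Theorem 1 of (Hornik 1991), networks with one hidden layer and a bounded nonconstant activation function are dense in $L^1(\mu)$ for every finite measure $\mu$. It remains to bound $B_n$.

Let $c=\Psi(\infty)-\Psi(-\infty)\le2$. Let $U$ be independent of $X_1$, with distribution function $(\Psi-\Psi(-\infty))/c$. Then
$$\Psi(w^Tx+w_0)=\Psi(-\infty)+c\,\mathrm{pr}(w^Tx+w_0-U\ge0).$$
Apply Lemma 3 to the law of $(X_1,1,U)$ and integrate the brackets over $U$. For large $n$, this covers all single neurons by at most $(2C\Delta_n/\delta)^C$ brackets of width $\delta/\Delta_n$.

Given $f\in\mathbf F_n$, choose such a bracket $[l_h,u_h]$ for each neuron. Round each $v_h$ towards zero to a multiple $\tilde v_h$ of $\delta/(H_n+1)$. Then
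$$\Big|f-\tilde v_0-\sum_{h\ge1}\tilde v_hl_h\Big|\le\delta+\sum_{h\ge1}|\tilde v_h|(u_h-l_h),$$
and the right side has norm at most $2\delta$. Hence
$$B_n(4\delta)\le\big(1+2\Delta_n(H_n+1)/\delta\big)^{H_n+1}(2C\Delta_n/\delta)^{CH_n}.$$
So $\kappa_n(\delta)=O(H_n\log(\Delta_nH_n))$ for each $\delta$, and (3) holds in setting (ii). $\square$

**Proof of Theorem 4:** We use the following result of (Lubotzky *et al.* 1988). For every prime $p\equiv1\pmod4$ there are finite $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $p+1$, have modulus at most $2\sqrt p$.

For each $k\ge1$, choose such a graph $\Gamma_k$ with $p>\max(k^2,16)$ and girth greater than $2k$. It has $N_k>2k$ vertices, which we label $0,\dots,N_k-1$. The nontrivial eigenvalues of its simple random walk have modulus at most $2\sqrt p/(p+1)<1/2$.

i) *The process.* Let $(V_t^{(k)})_t$, $k\ge1$, be independent stationary simple random walks on the graphs $\Gamma_k$, and put
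$$X_t=\sum_{k\ge1}\frac{V_t^{(k)}}{N_1\cdots N_k}.$$
Then $X_t$ is uniform on $[0,1]$. With $d_k(x)=\lfloor N_1\cdots N_kx\rfloor\bmod N_k$, we have $d_k(X_t)=V_t^{(k)}$ a.s. Let the $Y_t$ be i.i.d. uniform on $[-\alpha,1-\alpha]$ and independent of the walks. Then $q=0$, and (A2) holds with $\pi=1$ and $\zeta=\min(\alpha,1-\alpha)$.

The process $M_t=(Y_t,V_t^{(1)},V_t^{(2)},\dots)$ is a stationary Markov chain with independent coordinates. Finite products of eigenfunctions of the coordinate chains form an orthonormal eigenbasis of its transition operator in $L^2$. Every nonconstant member of this basis has an eigenvalue of modulus at most $1/2$. Thus, for an event $A$ up to time $0$ and an event $B$ from time $s$ on, the Markov property gives
$$|\mathrm{pr}(A\cap B)-\mathrm{pr}(A)\mathrm{pr}(B)|=\big|\operatorname{cov}\big(\mathrm{pr}(A\mid M_0),\mathrm{pr}(B\mid M_s)\big)\big|\le2^{-s}.$$
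This proves a).

ii) *Functions vanishing on the sample.* For a path $C$ in $\Gamma_k$ with $k$ distinct vertices, let $f_C$ be the indicator of $\{x\in[0,1);\ d_k(x)\notin C\}$. Let $\mathbf C_k$ be the finite class of these step functions. Each has norm $1-k/N_k>1/2$.

The walk $V_1^{(k)},\dots,V_k^{(k)}$ immediately reverses one of its steps with probability at most $k/k^2$. If it does not, it is a path, by the girth condition. Hence
$$\mathrm{pr}\big(\text{some }f\in\mathbf C_k\text{ vanishes at }X_1,\dots,X_k\big)\ge1-1/k.\tag{8}$$

On any $N$ points, the functions in $\mathbf C_k$ have at most $N^2+1$ different restrictions. Indeed, let $J$ be a set of at most $N$ vertices. If $C$ meets $J$, then $C\cap J$ is determined by the subpath between the first and last vertex of $C$ in $J$. This subpath is determined by its two endpoints, because two different paths of length less than $k$ between them would produce a cycle of length less than $2k$.

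iii) *The sieve.* Let $h_1,h_2,\dots$ be a dense sequence in $L^1(\mu)$ of step functions with positive norm. By Lemma 1 with small $\delta$, we have $R(f)>R(0)$ whenever $\|f\|>0$. Given $n_1,\dots,n_{j-1}$, this applies to every member of the finite class
$$\mathbf G_j=\{h_1,\dots,h_j\}\cup\mathbf C_{n_1}\cup\dots\cup\mathbf C_{n_{j-1}}.$$
By the ergodic theorem we can choose $n_j>\max(n_{j-1},2^j)$, where $n_0=0$, such that
$$\mathrm{pr}\big(R_{n_j}(f)>R_{n_j}(0)\text{ for all }f\in\mathbf G_j\big)\ge1-2^{-j}.\tag{9}$$
Put $\mathbf F_n=\mathbf G_j\cup\mathbf C_{n_j}$ for $n_j\le n<n_{j+1}$, and $\mathbf F_n=\{h_1\}$ for $n<n_1$. These classes are finite and increasing, and their union is dense. Since $j\le n$, the class $\mathbf F_n$ has at most $n(4n^2+2)\le6n^3$ restrictions to any $2n$ points. Truncation cannot increase this number, which proves b).

iv) *Inconsistency.* By the Borel-Cantelli lemma, almost surely the events in (8), with $k=n_j$, and in (9) both occur for all large $j$. Then some member of $\mathbf C_{n_j}$ has empirical risk $R_{n_j}(0)$, while every member of $\mathbf G_j$ has strictly larger empirical risk. Every minimizer therefore belongs to $\mathbf C_{n_j}$. It is unchanged by truncation and lies at distance greater than $1/2$ from $q=0$. This proves c). $\square$
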